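\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\title{A short proof of the uniform in time modulus of continuity\\ of Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Consider a standard real Brownian motion $B$ and a number $\varepsilon>0$. Let $M_B$ be the supremum over $0<s<t<\infty$ of $|B_t-B_s|/\sqrt{h(1+\ln(t/h)+\varepsilon|\ln t|)}$, where $h=t-s$. Chevallier proved that $\mathbb{E}[\exp(\lambda M_B^2)]$ is finite for some $\lambda>0$. We give a half-page proof which uses only Brownian scaling, the reflection principle and Tonelli's theorem. With Doob's inequality in place of the reflection principle, the same argument shows that this expectation is finite exactly when $\lambda<1/2$, even if $|\ln t|$ is replaced by $\ln(1+|\ln t|)$.
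\end{abstract}

\section{Introduction}

Throughout, $B=(B_t)_{t\geq 0}$ is a standard real Brownian motion with continuous paths. For $0<h\leq T$, its modulus of continuity up to time $T$ is
\begin{equation*}
    \omega_B(T,h) := \sup\left\{ |B_t-B_s| \,:\, 0\leq s<t\leq T,\ t-s\leq h \right\}.
\end{equation*}
By a theorem of L\'evy \cite{levy}, $\omega_B(1,h)$ is almost surely equivalent to $\sqrt{2h\ln(1/h)}$ as $h\to 0$.

Several non-asymptotic versions are available when the horizon $T$ is fixed. Fischer and Nappo \cite{fischer} bound the moments of $\omega_B(T,h)$, and Dobric and Marano \cite{dobric} obtain explicit tail estimates from the L\'evy--Ciesielski expansion. Finer Besov--Orlicz moduli have recently been studied by Mies \cite{mies}, by chaining. Closer to our subject, Kurtz \cite[Remark after Lemma 3.2]{kurtz} states that the square of
\begin{equation}\label{eq:kurtz}
    \sup_{\substack{0<s<t<T\\ h=t-s}} \frac{|B_t-B_s|}{\sqrt{h\left(1+\ln\frac{T}{h}\right)}}
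\end{equation}
admits exponential moments. As usual, a nonnegative random variable $Z$ is said to do so if $\mathbb{E}[e^{\lambda Z}]<\infty$ for some $\lambda>0$.

Chevallier \cite[Theorem 1]{chevallier} removed the horizon. The purpose of this note is to give a simpler proof of that result, which we state with explicit constants.

\begin{theorem}\label{thm:main}
For $\varepsilon>0$ and $0<h\leq t$, set
\begin{equation*}
    w(t,h) := \sqrt{h\left(1+\ln\frac{t}{h}+\varepsilon|\ln t|\right)}
    \qquad\text{and}\qquad
    M_B := \sup_{0<s<t<\infty} \frac{|B_t-B_s|}{w(t,t-s)}.
\end{equation*}
Then $\mathbb{E}\left[\exp(M_B^2/30)\right]\leq 1125\, e^{2+2/\varepsilon}$. In particular, $M_B^2$ admits exponential moments.
\end{theorem}

The only earlier proof known to us is the one in \cite{chevallier}. It starts from the Garsia--Rodemich--Rumsey lemma \cite{grr}, which turns a bound on a double integral of increments into a modulus of continuity. The lemma is rescaled and applied on every interval $[0,t]$, with separate weights for $t\leq 1$ and $t\geq 1$. The supremum of a countable family of double integrals is then controlled in $L^p$ by a union bound, and the integral produced by the lemma is estimated with the error function.

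We keep the double integral, but we integrate the \emph{oscillation} of $B$ on $[a,b]$ instead of the increment $B_b-B_a$. Unlike the increment, the oscillation grows with the interval. One large increment therefore makes the integrand large on a whole square, and the modulus is read off from the mass of that square. So the Garsia--Rodemich--Rumsey lemma is not needed, nor is any chaining, grid or union bound, and a single integral covers all positions and all scales. The price is a maximal inequality on the one interval $[0,1]$, which the reflection principle supplies.

The ingredients are classical. The exponential double integral comes from \cite{grr}, and is used for Brownian motion in \cite{chevallier,friz}. Enlarging an interval and applying the reflection principle is the usual step in the upper half of the law of the iterated logarithm \cite{morters}, where it is followed by a union bound over a geometric grid. Integrating against a finite measure instead is in the spirit of the method of mixtures of Robbins and Siegmund \cite{robbins}. What we add is their combination.

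Our second result, which is not needed for the first, shows that the same argument reaches the optimal exponent and the optimal order of the correction in $t$.

\begin{theorem}\label{thm:sharp}
Let $\varepsilon>0$, and define $M_B^\star$ like $M_B$, with $w$ replaced by
\begin{equation*}
    w^\star(t,h) := \sqrt{h\left(1+\ln\frac{t}{h}+\varepsilon\ln(1+|\ln t|)\right)}.
\end{equation*}
For $\lambda>0$, each of $\mathbb{E}[\exp(\lambda M_B^2)]$ and $\mathbb{E}[\exp(\lambda (M_B^\star)^2)]$ is finite if and only if $\lambda<1/2$.
\end{theorem}

For comparison, the exponents considered in \cite{chevallier} are below $1/256$. Once the suprema are known to be finite, the threshold $1/2$ could also be deduced from the general theory of Gaussian suprema \cite{marcus}, which we do not use.

Section \ref{sec:about} relates these statements to $\omega_B$ and to \eqref{eq:kurtz}. Section \ref{sec:proof}, which can be read on its own, contains the whole proof of Theorem \ref{thm:main}. Theorem \ref{thm:sharp} is proved in Section \ref{sec:sharp}.

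\section{About the denominators}
\label{sec:about}

As in \cite[Corollary 1]{chevallier}, Theorem \ref{thm:main} controls $\omega_B$ for all horizons with a single random constant.

\begin{corollary}
If $0<\varepsilon\leq 1$, then $\omega_B(T,h)\leq M_B\, w(T,h)$ for all $0<h\leq T<\infty$.
\end{corollary}
\begin{proof}
On $\{0<h\leq t\}$, the function $w^2$ is non-decreasing in $t$, because $\ln t+\varepsilon|\ln t|$ is. It is non-decreasing in $h$, because its derivative is $\ln(t/h)+\varepsilon|\ln t|\geq 0$. Hence $w(t,t-s)\leq w(T,t-s)\leq w(T,h)$ whenever $0<s<t\leq T$ and $t-s\leq h$. The case $s=0$ follows by continuity.
\end{proof}

\begin{remark}
For $\varepsilon=1$ and $t\leq 1$, we have $w(t,h)^2=h(1+\ln(1/h))$. Theorem \ref{thm:main} thus contains Kurtz's statement for $T=1$, and by scaling for every $T$. Our proof does not rely on that statement.
\end{remark}

\begin{remark}
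Suppose that the last term in $w^\star$ is replaced by a function $g(t)\geq 0$ which is $o(\ln|\ln t|)$, either as $t\to 0$ or as $t\to\infty$. Letting $s\to 0$ shows that the resulting supremum is at least $\sup_{t>0}|B_t|/\sqrt{t(1+g(t))}$. This is almost surely infinite by the law of the iterated logarithm, so the order of the correction in Theorem \ref{thm:sharp} cannot be lowered.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Extend $B$ to negative times by an independent Brownian motion, enlarging the probability space if necessary. For real numbers $a<b$, consider the normalized oscillation
\begin{equation*}
    R_{a,b} := \frac{1}{\sqrt{b-a}}\, \max_{u,v\in[a,b]} |B_u-B_v|,
\end{equation*}
which is continuous in $(a,b)$. By stationarity of the increments and scaling, every $R_{a,b}$ has the law of $R:=R_{0,1}$. Since $R\leq 2\max_{[0,1]}|B|$, the reflection principle gives $\mathbb{P}(R>x)\leq 4\,\mathbb{P}(B_1>x/2)\leq 2e^{-x^2/8}$ for $x\geq 0$. Hence $\mathbb{E}[e^{R^2/10}]\leq 1+\int_1^\infty 2y^{-5/4}\,dy=9$. Define
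\begin{equation*}
    \xi := \iint_{a<b} \exp\left(\frac{R_{a,b}^2}{10}\right) \frac{da\,db}{(1+a^2)(1+b^2)}.
\end{equation*}
The weight has total mass $\pi^2/2\in(1,5)$. So $\xi\geq 1$ and, by Tonelli's theorem, $\mathbb{E}[\xi]\leq 45$.

Now let $0<s<t$ and $h=t-s$. If $(a,b)$ lies in the square $[s-h,s]\times[t,t+h]$, then $[a,b]$ contains $s$ and $t$, its length is at most $3h$, and $|a|,|b|\leq 2t$. Keeping only this square in the integral, we get
\begin{equation*}
    \xi \geq \frac{h^2}{(1+4t^2)^2}\, \exp\left(\frac{|B_t-B_s|^2}{30h}\right).
\end{equation*}
Take logarithms and use $1+4t^2\leq 5\max(1,t^2)=5te^{|\ln t|}$:
\begin{equation}\label{eq:pathwise}
    \frac{|B_t-B_s|^2}{30h} \leq \ln(25\xi) + 2\ln\frac{t}{h} + 2|\ln t|.
\end{equation}
Each of $1$, $\ln(t/h)$ and $\varepsilon|\ln t|$ is at most $w(t,h)^2/h$. Dividing \eqref{eq:pathwise} by this quantity and taking the supremum over $s$ and $t$ gives $M_B^2/30\leq \ln(25\xi)+2+2/\varepsilon$. Therefore
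\begin{equation*}
    \mathbb{E}\left[\exp(M_B^2/30)\right] \leq 25\,e^{2+2/\varepsilon}\,\mathbb{E}[\xi] \leq 1125\, e^{2+2/\varepsilon}. \tag*{$\square$}
\end{equation*}

\section{Proof of Theorem \ref{thm:sharp}}
\label{sec:sharp}

We repeat the argument with a sharper bound on $R$, a smaller square and another weight.

\subsection{A sharper bound on the oscillation}

The law of $R$ was computed by Feller \cite{feller}. The following estimate is enough here. We obtain it by applying Doob's inequality once in each time variable, an idea due to Cairoli \cite{cairoli}.

\begin{lemma}\label{lem:range}
For $0<\theta<1/2$, we have $\mathbb{E}[e^{\theta R^2}]\leq 16/\sqrt{1-2\theta}$.
\end{lemma}
\begin{proof}
Doob's $L^2$ inequality \cite[Chapter II]{revuz} states that $\mathbb{E}[\max_{[0,1]} Y^2]\leq 4\,\mathbb{E}[Y_1^2]$ for every continuous nonnegative submartingale $Y$. If $X$ is such a submartingale and $\mathbb{E}[e^{\theta X_1^2}]<\infty$, then so is $Y=e^{\theta X^2/2}$, by Jensen's inequality. Thus
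\begin{equation}\label{eq:doob}
    \mathbb{E}\Big[\max_{0\leq v\leq 1} e^{\theta X_v^2}\Big] \leq 4\,\mathbb{E}\big[e^{\theta X_1^2}\big].
\end{equation}
Let $(\mathcal{F}_v)_{v\geq 0}$ be the filtration generated by $(B_v)_{v\geq 0}$, and set $D_v:=\max_{0\leq u\leq v}|B_v-B_u|$ for $v\in[0,1]$. This process is continuous, adapted and integrable, and its maximum is $R$. For $u\leq v\leq v'$,
\begin{equation*}
    \mathbb{E}[D_{v'}\mid\mathcal{F}_v] \geq \big|\mathbb{E}[B_{v'}-B_u\mid\mathcal{F}_v]\big| = |B_v-B_u|.
\end{equation*}
Taking the supremum over rational $u\in[0,v]$ shows that $D$ is a submartingale. By time reversal, $D_1$ has the law of $\max_{[0,1]}|B|$. So \eqref{eq:doob} with $X=|B|$ gives $\mathbb{E}[e^{\theta D_1^2}]\leq 4\,\mathbb{E}[e^{\theta B_1^2}]=4/\sqrt{1-2\theta}$, and \eqref{eq:doob} with $X=D$ gives the lemma.
\end{proof}

\subsection{Conclusion}

Since $w^\star\leq w$, we have $M_B^\star\geq M_B$. Taking $t=1$ and $s\to 0$ gives $M_B\geq|B_1|$. As $\mathbb{E}[e^{B_1^2/2}]=\infty$, both expectations in the theorem are infinite for $\lambda\geq 1/2$. It remains to bound the one involving $M_B^\star$ when $0<\lambda<1/2$.

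Choose $\delta\in(0,1)$ such that $\theta:=(1+2\delta)\lambda<1/2$, and define
\begin{equation*}
    \xi^\star := \int_0^\infty\!\int_{-b}^{b} \exp\left(\theta R_{a,b}^2\right) \frac{da\,db}{b^2(1+|\ln b|)^2}.
\end{equation*}
The weight has total mass $2\int_{\mathbb{R}}(1+|x|)^{-2}\,dx=4$. So $\xi^\star\geq 4$ and, by Lemma \ref{lem:range}, $\mathbb{E}[\xi^\star]\leq 64/\sqrt{1-2\theta}$.

Let $0<s<t$ and $h=t-s$. On the square $[s-\delta h,s]\times[t,t+\delta h]$, we have $|a|<t\leq b\leq 2t$. The square therefore lies in the domain of integration, and on it
\begin{equation*}
    b\,(1+|\ln b|)\leq 4t\,(1+|\ln t|)
    \qquad\text{and}\qquad
    \theta R_{a,b}^2 \geq \frac{\theta\,|B_t-B_s|^2}{(1+2\delta)h} = \frac{\lambda\,|B_t-B_s|^2}{h}.
\end{equation*}
Its area is $\delta^2h^2$. Keeping only this square in the integral and taking logarithms, we find
\begin{equation*}
    \frac{\lambda\,|B_t-B_s|^2}{h} \leq \ln\frac{16\,\xi^\star}{\delta^2} + 2\ln\frac{t}{h} + 2\ln(1+|\ln t|).
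\end{equation*}
Dividing by $w^\star(t,h)^2/h$ as before gives $\lambda (M_B^\star)^2\leq \ln(16\,\xi^\star/\delta^2)+2+2/\varepsilon$, and so
\begin{equation*}
    \mathbb{E}\left[\exp\left(\lambda (M_B^\star)^2\right)\right] \leq \frac{1024\, e^{2+2/\varepsilon}}{\delta^2\sqrt{1-2\theta}} < \infty. \tag*{$\square$}
\end{equation*}

\end{document}
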